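\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfc}{erfc}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp Breakdown of Mean-Field Theory for Fully Asymmetric Spherical Sherrington--Kirkpatrick Dynamics without Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider spherical Sherrington--Kirkpatrick dynamics with $N$ spins, independent real Gaussian couplings and no external signal. At zero temperature, from a uniformly random start, mean-field theory predicts that the system ages forever, and that at age $t$ it decorrelates over lags of order $\sqrt t$. We prove that the predicted correlations on these lags are asymptotically exact up to the time $t_*=\sqrt{N\log N/2}$, and that they fail beyond it. At time $ct_*$ with $c>1$, the correlation function converges to a random almost periodic function with Gaussian frequencies and Poisson--Dirichlet weights of parameter $1/c$. At times much larger than $t_*$, the system follows a single periodic orbit.

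We also find a transition at the temperature $T_c=(\log N/(2N))^{1/4}$. At temperatures of this order, the stationary mean of the Lagrange multiplier is $1+(\frac12+o(1))\max(T,T_c)^2$, whereas mean-field theory predicts $1+(\frac12+o(1))T^2$.
\end{abstract}

\section{Introduction}

Dynamical mean-field theory describes a disordered system by sending its size $N$ to infinity with time held fixed. It is the main analytical tool for asymmetric spin glasses and random neural networks \cite{CS,SCS}, and its best known predictions concern long times. To apply them to a finite system, one needs to know how long the theory remains correct and what replaces it afterwards. The question is most delicate when the limiting dynamics is marginally stable, because small finite-size effects then have time to accumulate.

We answer it for the correlations of the fully asymmetric spherical Sherrington--Kirkpatrick model. Let $\J$ be an $N\times N$ matrix with independent real $\mathcal N(0,1/N)$ entries, and put $P_Z=I-ZZ^T/N$. The dynamics on the sphere $|Z|^2=N$ is
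\begin{equation}\label{eq:sde}
dZ_t=P_{Z_t}\J Z_t\,dt-\frac{N-1}{2N}\sigma^2Z_t\,dt+\sigma P_{Z_t}\,dW_t .
\end{equation}
The temperature is $T=\sigma^2/2$. This is the model of MacLaurin and Vilanova \cite{MV} with unit coupling strength and with the signal switched off.

\subsection*{Relation to previous work}

Crisanti and Sompolinsky \cite{CS} found that asymmetry removes the spin-glass phase of the spherical model at every positive temperature. Rigorous mean-field limits on fixed time intervals go back to Ben Arous and Guionnet \cite{BAG}; see \cite{AH,AB} for recent work on non-reciprocal models. MacLaurin and Vilanova \cite{MV} represent the limit of \eqref{eq:sde} by a stationary chain of replicas, and derive an autonomous equation for its Herglotz spectral density $S_t(\theta)$. They point out that $\theta$ is not an eigenvalue of $\J$. The present paper began with the question of when these two notions of spectrum meet.

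At zero temperature the dynamics is the normalized flow $e^{t\J}$. Chalker and Mehlig \cite{CM} computed the large-$N$ mean square norm of this flow, and Erd\H{o}s, Kr\"uger and Renfrew \cite{EKR} proved the resulting power law for general ensembles, at times much shorter than those considered here. Stariolo and Metz \cite{SM} derived the two-time correlation function under an assumption of self-averaging. For symmetric couplings, finite-size effects appear at times of order $N^{2/3}$ \cite{FPS}. That analysis uses an orthonormal eigenbasis, which the asymmetric model does not have.

The Poisson statistics of the rightmost eigenvalues of Gaussian matrices are due to Bender \cite{Bender} and to Cipolloni, Erd\H{o}s, Schr\"oder and Xu \cite{CESX}. Eigenvector overlaps have been studied through Schur decompositions in \cite{CM,BD,F18,WCF}, and we use that method. The Hessenberg reduction and the recursion on minors used below appear in the work of Krishnapur and Vir\'ag \cite{KV}. The freezing mechanism is that of Derrida's random energy model \cite{Derrida,Ruelle}.

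\subsection*{Contribution of this paper}

Theorem \ref{thm:main} describes the zero-temperature correlations, on their natural lag scale, at all large ages. The spectral equation of \cite{MV} predicts them correctly up to $t_*=\sqrt{N\log N/2}$, and the constant is sharp. After $t_*$, aging stops and the continuous density $S_t$ is replaced by a random atomic measure, whose atoms are the frequencies of the rightmost eigenvalues of $\J$. In particular, this settles when the self-averaging assumed in \cite{SM} holds for these correlations in the fully asymmetric case. Theorem \ref{thm:temp} gives the corresponding critical temperature. To our knowledge, neither threshold was previously known.

The main difficulty is that $\J$ is far from normal, so its eigenvalues alone do not determine the flow. We show that once $t$ is of order $\sqrt{N\log N}$, the state is carried by eigenvalues slightly outside the unit disc. Their eigenvectors are nearly orthogonal and their condition numbers concentrate. This reduces the dynamics to a sum of random exponentials. Shorter times are handled by an expansion around the replica chain.

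Section 2 states the results and Section 3 discusses them. Section 4 proves the zero-temperature theorem. Section 5 treats positive temperature.

\textit{Notation:} We write $\ell=\log N$ and $h=N^{-1/2}$. Constants $C$ do not depend on $N$. The symbols $o_P$ and $O_P$ refer to bounds in probability, and $I_k$ is the modified Bessel function.

\section{The Model and Main Results}

First let $\sigma=0$, and let $Z_0$ be uniform on the sphere and independent of $\J$. Define
\[
\Gamma^N_t(k)=\frac1N Z_t\cdot\J^kZ_t,\qquad A^N_t=\Gamma^N_t(1),\qquad
\mathcal C^N(t,s)=\frac1N Z_t\cdot Z_s .
\]
The quantity $\Gamma_t^N(k)$ is the finite-$N$ version of the covariance between replicas at distance $k$. The spectral equation of \cite{MV} reduces here to $\partial_tS_t=2(\cos\theta-A_t)S_t$. Its solution is $S_t(\theta)=e^{2t\cos\theta}/I_0(2t)$. The mean-field predictions are therefore
\[
\Gamma_t(k)=\frac{I_k(2t)}{I_0(2t)},\qquad A_t=\Gamma_t(1),\qquad
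\mathcal C(t,s)=\frac{I_0(2\sqrt{ts})}{\sqrt{I_0(2t)I_0(2s)}} .
\]
If $t\to\infty$ and $\Delta/\sqrt t\to u$, then both $\Gamma_t(\Delta)$ and $\mathcal C(t,t+\Delta)$ tend to $e^{-u^2/4}$.

For $0<\alpha<1$, the Poisson--Dirichlet law $\mathrm{PD}(\alpha)$ is the law of the ranked points of a Poisson process of intensity $w^{-1-\alpha}dw$ on $(0,\infty)$, divided by their sum. Let $y_1,y_2,\dots$ be independent $\mathcal N(0,1/2)$ variables, and put
\[
t_*=\sqrt{N\log N/2}.
\]

\begin{theorem}\label{thm:main}
Let $\sigma=0$ and let $Z_0$ be as above. Suppose that $t=t_N\to\infty$ and $t/t_*\to c\in[0,\infty]$. For fixed $u\ge0$ put $\Delta=\lfloor u\sqrt{t\wedge t_*}\rfloor$, and let $F_N(u)$ be either $\Gamma^N_t(\Delta)$ or $\mathcal C^N(t,t+\Delta)$.
\begin{enumerate}
\item[(i)] If $c\le1$, then $F_N(u)\to e^{-u^2/4}$ in probability.
\item[(ii)] If $1<c<\infty$, then, in law and jointly for finitely many $u$,
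\[
F_N(u)\longrightarrow\sum_{j\ge1}p_j\cos(uy_j),
\]
where $(p_j)\sim\mathrm{PD}(1/c)$ is independent of $(y_j)$.
\item[(iii)] If $c=\infty$, then $F_N(u)\to\cos(uy_1)$ in the same sense. With probability tending to one, the rightmost eigenvalues of $\J$ are a non-real conjugate pair. If $E$ is their real invariant plane, then $\sup_{s\ge t}N^{-1/2}\operatorname{dist}(Z_s,E)\to0$ in probability.
\item[(iv)] If $0<c<\infty$, then, in probability,
\[
\frac1{\log N}\int_0^t(A^N_s-1)\,ds\longrightarrow
\begin{cases}(c^2-1)/8,&c\le1,\\ (c-1)/4,&c\ge1.\end{cases}
\]
\end{enumerate}
\end{theorem}

Now let $\sigma>0$. Given $\J$, the elliptic diffusion \eqref{eq:sde} has a unique stationary law $\pi$. We consider the Lagrange multiplier and its stationary mean,
\[
\Lambda(Z)=\frac1NZ\cdot\J Z+T,\qquad \bar\Lambda_N=\int\Lambda\,d\pi .
\]
The stationary solution of the spectral equation is $S(\theta)=T/(\Lambda-\cos\theta)$. It has unit mass when $\Lambda=\sqrt{1+T^2}$, which is the mean-field prediction for $\bar\Lambda_N$.

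\begin{theorem}\label{thm:temp}
Put $T_c=(\log N/(2N))^{1/4}$. Suppose that $T=T_N>0$ and $T/T_c\to\vartheta\in[0,\infty)$. Then, in probability over $\J$,
\[
\frac{2(\bar\Lambda_N-1)}{T_c^2}\longrightarrow\max(1,\vartheta^2).
\]
\end{theorem}

The mean-field value of this limit is $\vartheta^2$, so the prediction is correct precisely when $\vartheta\ge1$.

\section{Discussion}

At time $t=\tau\sqrt N$, an eigenvalue with real part $1+\xi/\sqrt N$ contributes with weight $e^{2\tau\xi}$. Up to logarithms, there are $N^{1/4}e^{-2\xi^2}$ such eigenvalues. This is a random energy model in which time plays the role of inverse temperature. The dominant level is $\xi=\tau/2$, and it runs out of eigenvalues when $\tau^2=\frac12\log N$, that is, at $t=t_*$.

The limit in (ii) has mean $e^{-u^2/4}$ and variance $\frac12(1-1/c)(1-e^{-u^2/2})^2$. Thus the averaged correlations stay frozen at their value at age $t_*$, while the fluctuations between samples become of order one. Mean-field theory would give $e^{-u^2/(4c)}$, so it fails even on average. Part (iv) shows that a finer observable deviates earlier, since its mean-field limit is $-1/8$ for every $c$. This excess growth cancels when the state is normalized, which is why (i) survives until $t_*$.

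We do not treat a nonzero signal or non-Gaussian couplings. Theorem \ref{thm:temp} concerns the mean multiplier only. We expect that below $T_c$ a fraction $1-T/T_c$ of the stationary state condenses onto the plane $E$, but we do not prove this. The constants $t_*$ and $T_c$ have relative corrections of order $\log\log N/\log N$, so they should not be expected to fit simulations of moderate size.

\section{Proof of Theorem \ref{thm:main}}

Let $v\sim\mathcal N(0,I/N)$ be independent of $\J$, and put $U_t=e^{t(\J-I)}v$. We may take
\begin{equation}\label{eq:U}
Z_t=\sqrt N\,\frac{U_t}{|U_t|},\qquad\text{so that}\qquad \frac d{dt}\log|U_t|=A^N_t-1 .
\end{equation}
A \emph{shift of size} $\Delta$ is one of the functions $g(z)=z^\Delta$ and $g(z)=e^{\Delta(z-1)}$, where $\Delta$ is an integer in $[0,u\sqrt{t\wedge t_*}]$. Both versions of $F_N(u)$ are determined by the inner products
\[
\Phi(g_1,g_2)=\langle g_1(\J)U_t,\,g_2(\J)U_t\rangle .
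\]
We first estimate these at short times. We then collect estimates on eigenvalues and eigenvectors, and use them to treat times of order $t_*$ and beyond.

\subsection{The replica chain at finite $N$}

For a shift $g$ we have $g(\J)U_t=\sum_k\phi(k)\J^kv$. Here $\phi$ is the law of $\mathrm{Poisson}(t)+\Delta$ or of $\mathrm{Poisson}(t+\Delta)$.

\begin{lemma}\label{lem:short}
There are $\epsilon_0>0$, events $\Omega_1$ of probability tending to one, and random variables $m_k$, with the following properties. On $\Omega_1$, for $k\le\epsilon_0\sqrt{N\ell}$,
\[
\tfrac12e^{-k^2/(2N)}\le m_k\le Ce^{Ck^2/N},
\]
and $m_k\to1$ uniformly on any range $k=o(\sqrt N)$. For large $N$ and all $t\le\epsilon_0\sqrt{N\ell}$,
\begin{equation}\label{eq:short}
\E\Big[\Big||v|^{-2}\Phi(g_1,g_2)-m_{\lfloor t\rfloor}\sum_k\phi_1(k)\phi_2(k)\Big|;\,\Omega_1\Big]\le N^{-1/10}(1+t)^{-1/2}.
\end{equation}
\end{lemma}

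\begin{proof}
Apply the Gram--Schmidt procedure to $v,\J v,\J^2v,\dots$. Each new basis vector is orthogonal to the previous ones and is determined by $v$ and their images. Its own image is therefore a fresh Gaussian vector. In this basis $v/|v|=e_1$, and $\J$ becomes a Hessenberg matrix $H$ with independent entries
\[
H_{j+1,j}=b_j,\quad Nb_j^2\sim\chi^2_{N-j},\qquad H_{ij}\sim\mathcal N(0,1/N)\quad(i\le j).
\]
The subdiagonal plays the role of the replica chain. Put $K=\lceil20\epsilon_0\sqrt{N\ell}\rceil$. By tail bounds for $\chi^2$ variables and Doob's inequality, with probability tending to one,
\begin{equation}\label{eq:b}
|b_j-1|\le\ell h,\qquad\Big|\sum_{i\le j}\log b_i+\frac{j^2}{4N}\Big|\le N^{-1/5}\qquad(j\le K).
\end{equation}
Let $\Omega_1$ be the intersection of this event with $\{\|\J\|\le3\}$. Condition on a sequence $b$ satisfying \eqref{eq:b}, and write $\E_b$ for the conditional expectation. We compute the first two moments of $G_{kk'}=\langle H^ke_1,H^{k'}e_1\rangle$ for $k,k'\le K$.

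Expand $H^ke_1$ as a sum over paths of $k$ steps started at site $1$. A step is either an ascent $j\to j+1$, of weight $b_j$, or a jump $j\to i$ with $i\le j$, of weight $H_{ij}$. The \emph{length} of this jump is $j-i+1$. A path ends at $k+1$ minus the sum of its jump lengths. By \eqref{eq:b}, each run of consecutive ascents has weight at most $2$.

By Wick's formula, the two moments are sums over \emph{configurations}. A configuration consists of two or four paths, together with a pairing of their jumps in which paired jumps coincide. List the jumps path by path. A configuration with $n$ pairs is determined by:
\begin{itemize}
\item the number of jumps in each path and the pairing, with at most $(2n+1)^3(2n-1)!!$ choices;
\item the step numbers of the first members of the pairs, with at most $\binom{4K}n$ choices;
\item their lengths, which sum to at most $4K$, with at most $\binom{4K}n$ choices.
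\end{itemize}
Indeed, the second member of a pair must occur when the current run reaches its starting site, which is already known. The total weight for $n\ge1$ is thus at most $(CK^2/N)^n/n!$. Suppose that the lengths are subject to $i\le\min(2,n)$ independent linear equations, or that $i$ of the step numbers are prescribed. Then one factor $\binom{4K}n$ becomes $\binom{4K}{n-i}$, and the sum over $n\ge i$ is at most $C(K/N)^ie^{CK^2/N}$. Put $\Xi=N^{-1/2+1/50}$, and choose $\epsilon_0$ so small that this sum is $o(\Xi^i)$ for $i=1,2$.

The two paths in $G_{kk'}$ end at the same site. Hence $k-k'$ is the difference of their total jump lengths. This linear form in the lengths vanishes identically only if every pair joins the two paths. Let $m_k$ be the weight of such configurations when $k=k'$. Then
\begin{equation}\label{eq:mean}
\big|\E_bG_{kk'}-m_k\mathbf 1_{k=k'}\big|\le\Xi .
\end{equation}
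A configuration contributing to $\operatorname{Cov}_b(G_{k_1k_2},G_{k_3k_4})$ has a pair joining one of the first two paths to one of the last two. Its length has coefficient $\pm1$ in both linear forms. The forms are therefore either independent or equal up to sign, and
\begin{equation}\label{eq:cov}
|\operatorname{Cov}_b(G_{k_1k_2},G_{k_3k_4})|\le\Xi\,\mathbf 1_{|k_1-k_2|=|k_3-k_4|}+\Xi^2 .
\end{equation}

The same count with $K$ replaced by $k$ gives
\[
0\le m_k-\prod_{j\le k}b_j^2\le C(k^2/N)e^{Ck^2/N}.
\]
With \eqref{eq:b}, this proves the assertions about $m_k$. Next, take a configuration counted in $m_{k+1}$ in which both paths end with an ascent. Deleting these steps gives a configuration counted in $m_k$, and changes the weight by a factor $1+O(\ell h)$. This correspondence is a bijection. In every other configuration one path ends with a jump. By symmetry we may take it to be the first path, and then one step number is prescribed. Consequently
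\begin{equation}\label{eq:slow}
|m_{k+1}-m_k|\le\Xi\qquad(k<K).
\end{equation}

On $\Omega_1$ the terms with $k>K$ are negligible, because $\sum_{k>K}\phi(k)3^k\le2^{-K}e^{5(t+\Delta)}\le e^{-\sqrt N}$. Moreover,
\[
\max_k\phi(k)\le C(1+t)^{-1/2},\qquad \sum_k\phi(k)\,|k-\lfloor t\rfloor|\le C(1+t)^{1/2}.
\]
By \eqref{eq:mean}--\eqref{eq:slow}, the sum $\sum_{k,k'\le K}\phi_1(k)\phi_2(k')G_{kk'}$ has conditional mean $m_{\lfloor t\rfloor}\sum_k\phi_1(k)\phi_2(k)+O(\Xi)$. Its conditional variance is $O(\Xi(1+t)^{-1/2}+\Xi^2)$. Since $\Xi(1+t)^{1/2}\le N^{-0.22}$, we obtain \eqref{eq:short}.
\end{proof}

\subsection{Eigenvalues and eigenvectors near the edge}

Let $\lambda_j$ be the eigenvalues of $\J$, which are almost surely distinct. Let $r_j$ be unit right eigenvectors, and let $l_j$ be the left eigenvectors with $l_j^Tr_k=\delta_{jk}$. Put $O_j=|l_j|^2$ and $\hat l_j=l_j/|l_j|$. For a point $\lambda\in\mathbb C$ we use the coordinates
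\[
\lambda=1+h(\xi+i\eta),\qquad|\lambda|=1+h\zeta,\qquad x=2\sqrt\gamma\,\xi-\gamma,\qquad y=\sqrt{t_*}\,\Im\lambda .
\]
Here $\gamma=\frac12(\ell-5\log\ell-\log(2\pi^4))$, as in \cite{CESX}. Also put $\tau=th$ and $\tau_*=t_*h$, so that $\tau_*\sim\sqrt\gamma$. We use four known results.

\medskip\noindent
\textbf{(K1)} \cite{BS,SW} Write $z_j=\sqrt N\lambda_j$ and $e(X)=\sum_{k\le N-2}X^k/k!$. With respect to $d\xi\,d\eta$, the $m$-point intensity of the eigenvalues in the open upper half-plane is
\[
\varrho_m=\Big|\operatorname{Pf}\big[(z-z')e(zz')\big]_{z,z'\in\{z_1,\bar z_1,\dots,z_m,\bar z_m\}}\Big|
\prod_{j=1}^m\frac{e^{-\Re z_j^2}\erfc(\sqrt2\eta_j)}{\sqrt{2\pi}} .
\]

\noindent
\textbf{(K2)} \cite{Edelman} Condition on the spectrum, and order the real eigenvalues and conjugate pairs in any way. In the corresponding real Schur form, the entries above the diagonal blocks are independent $\mathcal N(0,1/N)$. The block $B$ of a pair $\lambda,\bar\lambda$ satisfies $\|B\|_\HS^2=2|\lambda|^2+h^2d^2$. The variables $d$ are independent of each other and of the upper entries, with density proportional to $d(d^2+4\eta^2)^{-1/2}e^{-d^2/2}$ on $(0,\infty)$. Under the Palm measure at a non-real point $\lambda$, the matrix is orthogonally similar to
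\[
\begin{pmatrix}B&W\\0&\J'\end{pmatrix}.
\]
The three blocks are independent, $B$ is as above, and $W$ has independent $\mathcal N(0,1/N)$ entries. The law of $\J'$ is the same Gaussian law, reweighted by $|\det(\lambda-\J')|^2$.

\medskip\noindent
\textbf{(K3)} For real eigenvalues, the intensity of $\zeta$ on $(0,\infty)$ is at most $Ce^{-\zeta^2/2}$ \cite{EKS}. The joint intensity of $z=\sqrt N\lambda$ and $O$ is \cite{F18}
\[
\frac{(1-O^{-1})^{(N-3)/2}}{2\sqrt{2\pi}\,O^2}\,e^{z^2/(2O)-z^2}\sum_{k=0}^{N-1}\frac{z^{2k}}{k!}\Big(N-1-k+\frac kO\Big).
\]

\noindent
\textbf{(K4)} \cite{BYY} For each $\epsilon>0$, with probability tending to one, every disc of radius $h$ centered within $N^{-1/4}$ of the unit circle contains at most $N^\epsilon$ eigenvalues.

\medskip
By (K1), the one-point intensity is
\[
\varrho=\pi^{-1}f(\eta)\,\mathbb P\big(\mathrm{Poisson}(N|\lambda|^2)\le N-2\big),\qquad f(\eta)=\sqrt{2\pi}\,\eta e^{2\eta^2}\erfc(\sqrt2\eta).
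\]
Here $f(\eta)\le\min(1,C\eta)$ and $f(\infty)=1$. Chernoff's bound gives $\varrho\le e^{-\zeta^2}$ for $\zeta>0$. On the region
\[
\cD=\{|\xi|\le\ell,\ |\eta|\le3N^{1/4}\sqrt\ell\}
\]
we have $\xi\le\zeta\le6\ell$ and $\zeta=\xi+y^2/(2\tau_*)+O(h\ell^2)$. The usual Poisson tail asymptotics then give, on $\cD$,
\begin{equation}\label{eq:rho}
\varrho\le Ce^{-2\xi_+^2},\qquad
\varrho=(1+o(1))\frac{f(\eta)e^{-2\zeta^2}}{(2\pi)^{3/2}\zeta}\quad\text{as }\zeta\to\infty .
\end{equation}
Fix $\kappa\in(0,1/10]$ and $M>0$, and put $\delta=\kappa^2$. Substituting the definition of $\gamma$ into \eqref{eq:rho} yields
\begin{equation}\label{eq:xy}
\varrho\,d\xi\,d\eta=(1+o(1))\pi^{-1/2}e^{-x-y^2}dx\,dy,\qquad
\varrho\,d\xi\,d\eta\le Ce^{-x-y^2/C}dx\,dy .
\end{equation}
The first relation holds locally uniformly in $(x,y)\in\mathbb R\times(0,\infty)$. The second holds on $\cD\cap\{\xi>\kappa\sqrt\ell\}$. The eigenvalues that will carry the state lie in
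\[
\cR=\{\lambda\in\cD:\ \xi>\kappa\sqrt\ell,\ x\le M,\ \eta>N^{1/4-\delta}\}
\]
and in its conjugate $\bar\cR$. By \eqref{eq:rho}, uniformly in $\eta_0$,
\begin{equation}\label{eq:strip}
\int_{\cR\cap\{|\eta-\eta_0|\le2N^\delta\}}\varrho\le CN^{\delta}e^{-2\kappa^2\ell}=CN^{-\delta}.
\end{equation}

\begin{lemma}\label{lem:corr}
For $m$ points of $\cR$, the ratio $\varrho_m/\prod_j\varrho(\lambda_j)$ is $O(\ell^m)$. It is $1+O(\ell^mN^{-\delta})$ if $|\eta_i-\eta_j|>N^\delta$ for all $i\ne j$.
\end{lemma}

\begin{proof}
With $n=N-2$, write
\[
e(X)=\frac{X^n}{n!}\sum_{k=0}^n\frac{n!}{(n-k)!\,N^k}\Big(\frac NX\Big)^k .
\]
The coefficients decrease from $1$. By Abel summation, the sum has modulus at most $2/|1-N/X|$ when $|X|\ge N$. For $X=|z|^2$ with $z/\sqrt N\in\cR$, its first $\sqrt N/\ell$ terms show that it is at least $\sqrt N/(C\ell)$.

Divide the row and the column of each point $z$ in (K1) by $(2|\eta|e(|z|^2))^{1/2}$. The entries joining $z_j$ to $\bar z_j$ then have modulus one. For $\lambda,\lambda'\in\cR\cup\bar\cR$ we have $\sqrt N|1-\lambda\lambda'|\ge(1+|\eta+\eta'|)/C$. Every other entry therefore has modulus at most
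\[
\frac{C\ell\,(|\eta|+|\eta'|)}{\sqrt{|\eta\eta'|}\,(1+|\eta+\eta'|)}
\le\frac{C\ell}{\min\big(1+\big||\eta|-|\eta'|\big|,\,N^\delta\big)} .
\]
For the last inequality, treat separately the case in which $\eta$ and $\eta'$ have opposite signs and moduli within a factor of two. In all other cases $|\eta+\eta'|\ge(|\eta|+|\eta'|)/3$. Expanding the Pfaffian proves the lemma.
\end{proof}

By Lemma \ref{lem:corr}, \eqref{eq:xy} and \eqref{eq:strip}, all factorial moments converge on sets $\{-L\le x\le M\}$. On these sets, the points $(x_j,y_j)$ of $\cR$ thus converge to a Poisson process of intensity $\pi^{-1/2}e^{-x-y^2}$ on $\{y>0\}$. This is the limit found in \cite{CESX}.

The next lemma controls the condition numbers. Write $\E^\lambda$ for the Palm expectation, and put $\omega=|\lambda|^2-1$.

\begin{lemma}\label{lem:palm}
For non-real $\lambda$ we have $\E^\lambda O\le(1+\eta^{-2})(1+N)$. If also $\lambda\in\cD$, then $\E^\lambda O\le4\ell\sqrt N(1+\eta^{-2})$. Uniformly on $\cR$, we have $\E^\lambda|\omega O-1|\to0$.
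\end{lemma}

\begin{proof}
Let $\J_m$ be an $m\times m$ matrix with independent $\mathcal N(0,1/N)$ entries. Put
\[
D_m=|\det(\lambda-\J_m)|^2,\qquad Q_m=|(\lambda-\J_m)^{-1}e_1|^2 .
\]
Remove the first row and column, and apply the Schur complement formula. By orthogonal invariance, the pair $(D_m,Q_m)$ obeys in law the recursion
\[
D_m=D_{m-1}|s|^2,\qquad Q_m=\frac{\mathsf a}{|s|^2},\qquad\mathsf a=1+b^2Q_{m-1}.
\]
Here $D_0=1$, $Q_0=0$, and $Nb^2\sim\chi^2_{m-1}$ is independent of the past. Given $b$ and the past, $s-\lambda$ is a centered Gaussian variable in $\mathbb C\simeq\mathbb R^2$ with $\E|s-\lambda|^2=\mathsf a/N$.

Let $\mathsf q_m=\E[D_mQ_m]/\E D_m$ and $\bar{\mathsf a}=1+\frac{m-1}N\mathsf q_{m-1}$. Then
\[
\E D_m=(|\lambda|^2+\bar{\mathsf a}/N)\,\E D_{m-1},\qquad
\mathsf q_m=\frac{\bar{\mathsf a}}{|\lambda|^2+\bar{\mathsf a}/N}.
\]
For $m\le N$, induction gives three bounds: $\mathsf q_m\le N$ always, $\mathsf q_m\le4\ell\sqrt N-1$ if $\zeta\ge-\ell$, and $\mathsf q_m\le1/\omega$ if $\omega>0$.

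Now let $\lambda\in\cR$ and $\mathsf p_m=\E[D_m/Q_m]/\E D_m$. The conditional fourth moment of $s$ is at most $|\lambda|^4+6|\lambda|^2\mathsf a/N+3\mathsf a^2/N^2$. Hence
\[
\mathsf p_m\le|\lambda|^2\,\frac{\E[D_{m-1}/\mathsf a]}{\E D_{m-1}}+\frac9N .
\]
In particular $\mathsf p_3\le|\lambda|^2+9/N$. The variable $1/\mathsf a$ is the concave function $X/(1+X)$ of $X=1/(b^2Q_{m-1})$, and $\E b^{-2}=N/(m-3)$. Jensen's inequality gives, for $m\ge4$,
\[
\mathsf p_m\le\frac{|\lambda|^2\,\mathsf p_{m-1}}{\mathsf p_{m-1}+(m-3)/N}+\frac9N .
\]
It follows by induction that
\[
\mathsf p_m\le|\lambda|^2-\frac{m-2}N+\frac{30}{N\omega}\qquad(3\le m\le N).
\]
Indeed, if $p\ge\omega$ is this bound at step $m-1$, then the first term of the recursion is at most $p-10/N$.

Take $m=N-2$, and weight the law by $D_m$. The mean of $\omega Q_m$ is at most one. The mean of
\[
\frac{(\omega Q_m-1)^2}{\omega Q_m}=\omega Q_m+\frac1{\omega Q_m}-2
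\]
is at most $34/(N\omega^2)$. By Cauchy--Schwarz, the mean of $|\omega Q_m-1|$ is $O(1/\zeta)=o(1)$.

We return to (K2), and put $R=(\lambda-\J')^{-1}$. Solving for the left eigenvector gives
\[
O=\Big(1+\frac{d^2}{4\eta^2}\Big)\big(1+|(\beta_1w_1+\beta_2w_2)^TR|^2\big).
\]
Here $w_1^T,w_2^T$ are the rows of $W$, and $(\beta_1,\beta_2)$ is a unit left eigenvector of $B$. The variable $d$ is stochastically dominated by a Rayleigh variable, so $\E d^2\le2$. The law of $\J'$ is invariant under transposition and orthogonal conjugation. Thus $X(w_1):=|w_1^TR|^2$ has the law of $|w_1|^2Q_{N-2}$, with independent factors and with $Q_{N-2}$ weighted as above. This proves the two bounds on $\E^\lambda O$, and shows that $\E^\lambda|\omega X(w_1)-1|\to0$ on $\cR$.

It remains to bound the cross term $w_1^T\Sigma w_2$, where $\Sigma=RR^*$. Since $\tr(\Sigma\bar\Sigma)\ge0$, we have $\|\Sigma\|_\HS\le\sqrt2\,\|\Re\Sigma\|_\HS$. The first and second moments of a Gaussian bilinear form are comparable. Therefore
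\[
\E^\lambda|w_1^T\Sigma w_2|\le C\,\E^\lambda|w_1^T(\Re\Sigma)w_2|
=\frac C2\,\E^\lambda\Big|X\Big(\frac{w_1+w_2}{\sqrt2}\Big)-X\Big(\frac{w_1-w_2}{\sqrt2}\Big)\Big|=o(1/\omega).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:event}
There is an event $\Omega_2$, determined by $\J$, of probability at least $1-Ce^{-M}-o(1)$ with $C$ independent of $M$, on which the following hold.
\begin{enumerate}
\item[(a)] Every eigenvalue has $\zeta_j\le\sqrt\ell$ and $x_j\le M$, and either lies in $\cD$ or has $\xi_j<-\ell$. Moreover $\sum_jO_j\le N^5$.
\item[(b)] Real eigenvalues in $\cD$ have $\xi_j\le\ell^{1/4}$ and $O_j\le\ell^3\sqrt N$. Non-real ones have $|\eta_j|\ge1/\ell$.
\item[(c)] For $j\ne k$, both $|\langle r_j,r_k\rangle|$ and $|\langle\hat l_j,\hat l_k\rangle|$ are at most $\ell/|\eta_j-\eta_k|$.
\item[(d)] Each strip $\cD\cap\{|\eta-\eta_0|\le1\}$ contains at most $N^{o(1)}$ eigenvalues. Each strip $\cR\cap\{|\eta-\eta_0|\le N^\delta\}$ contains at most $C$.
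\end{enumerate}
\end{lemma}

\begin{proof}
The assertions about locations in (a) and (b) follow from Markov's inequality, using the bounds on $\varrho$, \eqref{eq:xy} and (K3). The same argument shows that, with probability tending to one, no eigenvalue has $0<|\eta|<1/N$. Lemma \ref{lem:palm} then bounds the sum of $O_j$ over the non-real eigenvalues.

For $O\ge\ell\sqrt N$ and $\zeta\le\sqrt\ell$, the joint intensity in (K3) is at most $CO^{-2}(|N-z^2|+\sqrt N)$. Integration shows that, with probability tending to one, all real eigenvalues have $O_j\le N^2$, and those in $\cD$ have $O_j\le\ell^3\sqrt N$.

For (c), put the blocks of $\lambda_j$ and $\lambda_k$ first in the real Schur form. Let $B'$ be the resulting corner, of size at most four. By (K2), with conditional probability at least $1-e^{-\ell^2/C}$, its departure from normality satisfies
\[
\|B'\|_\HS^2-\sum_{\lambda\in\operatorname{spec}B'}|\lambda|^2\le\ell^2h^2 .
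\]
Take a complex Schur form of $B'$ that begins with $\lambda_j,\lambda_k$. Its $(1,2)$ entry then has modulus at most $\ell h$, so $|\langle r_j,r_k\rangle|\le\ell h/|\lambda_j-\lambda_k|$. A union bound over pairs, applied to $\J$ and to $\J^T$, gives (c).

The first part of (d) follows from (K4). By Lemma \ref{lem:corr} and \eqref{eq:strip}, the probability that some strip of the second kind contains $m$ eigenvalues is at most $N^{1/4-m\delta+o(1)}$. This tends to zero for $m>1/(4\delta)$.
\end{proof}

Call an eigenvalue in $\cR$, and its conjugate, \emph{crowded} if another eigenvalue in $\cR$ has $\eta$ within $N^\delta$ of its own. We bound the norm of a Gram matrix by its largest absolute row sum. On $\Omega_2$, parts (c) and (d) then give the following facts, for the vectors $r_j$ and also for the vectors $\hat l_j$.
\begin{enumerate}
\item[(G1)] The Gram matrix of the eigenvalues in $\cD$ has norm at most $N^{o(1)}$.
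\item[(G2)] The Gram matrix of those in $\cR\cup\bar\cR$ has absolute row sums at most $C$.
\item[(G3)] The Gram matrix of the uncrowded ones is $I+O(\ell^2N^{-\delta})$ in norm.
\end{enumerate}

\subsection{Reduction to the outlying eigenvalues}

Put $\alpha_j=l_j^Tv$ and $\cE_j=N|\alpha_j|^2/O_j$, so that $\E[\cE_j\mid\J]=1$. Then
\[
g(\J)U_t=\sum_jg(\lambda_j)\,\alpha_je^{t(\lambda_j-1)}r_j .
\]
Let $w_j=|\alpha_j|^2e^{2\tau\xi_j}$. On $\Omega_2$, every shift satisfies $|g(\lambda_j)|\le2$. On $\cD$ it satisfies $g(\lambda)=e^{i\Delta\Im\lambda}(1+o(1))$ uniformly.

We record three bounds on $\Omega_2$, valid for all $t$. First, by Lemma \ref{lem:event}(a), the eigenvalues outside $\cD$ satisfy
\begin{equation}\label{eq:deep}
\E\Big[\Big(\sum_{\lambda_j\notin\cD}\sqrt{w_j}\Big)^2;\Omega_2\Big]\le N^5e^{-2\tau\ell}.
\end{equation}
Second, by Lemma \ref{lem:event}(b) and (d),
\begin{equation}\label{eq:real}
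\E\Big[\sum_{\lambda_j\in\cD\cap\mathbb R}w_j;\Omega_2\Big]\le N^{-1/2+o(1)}e^{2\tau\ell^{1/4}}.
\end{equation}
Third, let $S$ be a subset of $\cD\cap\{\eta>0\}$. Lemma \ref{lem:palm}, Lemma \ref{lem:event}(b) and \eqref{eq:rho} give
\begin{equation}\label{eq:first}
\E\Big[\sum_{\lambda_j\in S}w_j;\Omega_2\Big]\le N^{-1/2+o(1)}\int_{S\cap\{x\le M\}}e^{2\tau\xi-2\xi_+^2}\,d\xi\,d\eta .
\end{equation}

Suppose now that $t/t_*\to c\in(0,\infty)$, and choose $\kappa=\min(c,1)/10$. Define
\[
a(\lambda)=\frac{e^{2\tau\xi}}{N\omega},\qquad\cM=\int_\cR a\varrho,\qquad
\psi(c)=\begin{cases}c^2/4,&c\le1,\\(2c-1)/4,&c\ge1.\end{cases}
\]
By \eqref{eq:rho}, the measure $a\varrho$ on $\cR$ has a density in $(\xi,y)$ proportional to
\begin{equation}\label{eq:profile}
(1+o(1))\,\zeta^{-2}\exp\Big(2\tau\xi-2\xi^2-\frac{2\xi y^2}{\tau_*}-\frac{y^4}{2\tau_*^2}\Big).
\end{equation}
The maximum of $2\tau\xi-2\xi^2$ on $\{x\le M\}$ is $(\psi(c)+o(1))\ell$. It is attained at $\xi\sim\min(c,1)\tau_*/2$, which exceeds $\kappa\sqrt\ell$. Hence
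\begin{equation}\label{eq:M}
\cM=N^{\psi(c)-1/4+o(1)}.
\end{equation}

\begin{lemma}\label{lem:reduce}
For shifts $g_1,g_2$ of sizes $\Delta_1,\Delta_2$, we have on $\Omega_2$
\begin{equation}\label{eq:reduce}
\Phi(g_1,g_2)=2\sum_{\lambda_j\in\cR}a(\lambda_j)\,\cE_j\cos\big((\Delta_1-\Delta_2)\Im\lambda_j\big)+o_P(\cM).
\end{equation}
\end{lemma}

\begin{proof}
We first discard the eigenvalues outside $\cR\cup\bar\cR$. Those outside $\cD$ are negligible by \eqref{eq:deep}. For the rest, (G1) bounds the squared norm of their contribution by $N^{o(1)}\sum w_j$. By \eqref{eq:real} and \eqref{eq:first}, those with $\xi\le\kappa\sqrt\ell$ contribute at most $N^{\sqrt2c\kappa-1/4+o(1)}$ in mean. Those with $\xi>\kappa\sqrt\ell$ and $|\eta|\le N^{1/4-\delta}$ contribute at most $N^{\psi(c)-1/4-\delta+o(1)}$. Since $\sqrt2c\kappa<\psi(c)$, both bounds are $o(\cM)$.

On $\cR$ we have $w_j=a(\lambda_j)\cE_j\,\omega_jO_j$. Lemma \ref{lem:palm} therefore gives
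\[
\E\sum_{\lambda_j\in\cR}|w_j-a(\lambda_j)\cE_j|=o(\cM).
\]
By Lemma \ref{lem:corr} and \eqref{eq:strip}, the sum of $a(\lambda_j)$ over the crowded eigenvalues has mean $O(\ell^2N^{-\delta}\cM)$. By (G2), their contribution to $g(\J)U_t$ has squared norm $o_P(\cM)$.

The uncrowded eigenvalues have $\sum w_j=O_P(\cM)$, and (G3) allows us to treat their eigenvectors as orthonormal. Combining each eigenvalue with its conjugate gives \eqref{eq:reduce}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $c=0$, then $m_{\lfloor t\rfloor}\ge N^{-o(1)}$ in Lemma \ref{lem:short}. The local limit theorem gives
\[
\sum_k\phi_1(k)\phi_2(k)=(4\pi t)^{-1/2}\big(e^{-(\Delta_1-\Delta_2)^2/(4t)}+o(1)\big),
\]
and (i) follows from \eqref{eq:short}.

In the other cases we work on $\Omega_2$, and let $M\to\infty$ after $N\to\infty$. Put $a_*=e^{\tau\sqrt\gamma}/\sqrt{N\gamma}$. For $0<c<\infty$,
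\begin{equation}\label{eq:a}
a\le Ca_*e^{x\tau/\sqrt\gamma}\ \text{ on }\cR,\qquad a/a_*\to e^{cx}\ \text{ for bounded }x,y .
\end{equation}

\emph{The case $0<c\le1$.} By \eqref{eq:xy}, \eqref{eq:a} and Fatou's lemma,
\[
\liminf_{N\to\infty}\frac{\cM}{a_*}\ge\frac12\int_{-\infty}^Me^{(c-1)x}dx=\infty .
\]
Hence $\sup_\cR a=o(\cM)$. Given $\J$, the covariance of $\cE_j$ and $\cE_k$ is $|\langle\hat l_j,\hat l_k\rangle|^2+|\hat l_j^T\hat l_k|^2$. By (G2), the conditional variance of the sum in \eqref{eq:reduce} is at most $C\sum_ja(\lambda_j)^2=o_P(\cM^2)$. We may therefore replace each $\cE_j$ by $1$.

The variance of the resulting sum is at most
\[
\int_\cR a^2\varrho+\iint_{\cR^2}a(\lambda)a(\lambda')\,\big|\varrho_2(\lambda,\lambda')-\varrho(\lambda)\varrho(\lambda')\big| .
\]
The first integral is at most $\cM\sup a$. By Lemma \ref{lem:corr}, pairs with $|\eta-\eta'|>N^\delta$ contribute $O(\ell^2N^{-\delta}\cM^2)$ to the second. By \eqref{eq:strip}, the other pairs contribute $O(\ell^2N^{-\delta}\cM\sup a)$. The variance is thus $o(\cM^2)$, and
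\[
\Phi(g_1,g_2)=2\int_\cR a\varrho\,\cos\big((\Delta_1-\Delta_2)\Im\lambda\big)+o_P(\cM).
\]
On $\cR$ the ratio $\xi/\tau_*$ is bounded above and below. By \eqref{eq:profile}, under the probability measure $a\varrho/\cM$ we have $\xi/\tau_*\to c/2$. The law of $y$ then converges to the density proportional to $e^{-cy^2}$ on $(0,\infty)$. Finally, $\Delta\Im\lambda=(u\sqrt c+o(1))y$. This proves (i).

\emph{The case $1<c<\infty$.} By \eqref{eq:xy} and \eqref{eq:a}, $\cM=O(a_*)$. The terms with $x_j<-L$ in \eqref{eq:reduce} have total mean at most $Ca_*e^{-(c-1)L/2}$. The other points converge to the Poisson process described after Lemma \ref{lem:corr}, and they are uncrowded with probability tending to one. By (G3), the corresponding variables $\sqrt N\,\hat l_j^Tv$ converge, given $\J$, to independent standard complex Gaussians. Hence the $\cE_j$ converge to independent exponential variables. Letting $L$ and $M$ tend to infinity, we obtain
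\[
F_N(u)\longrightarrow\frac{\sum_j\cE_je^{cx_j}\cos(uy_j)}{\sum_j\cE_je^{cx_j}}
\]
in law, jointly in $u$. By the marking and mapping theorems, the points $\cE_je^{cx_j}$ form a Poisson process with intensity proportional to $w^{-1-1/c}dw$. They carry independent marks $y_j$ with density proportional to $e^{-y^2}$. The signs of the marks do not matter, so (ii) follows.

In both cases we have shown that $\log(|U_t|^2/\cM)=O_P(1)$. Part (iv) now follows from \eqref{eq:U} and \eqref{eq:M}.

\emph{The case $c=\infty$.} Apply the preceding estimates at time $t_1=2t_*$, and write $w_j$ and $a_*$ for their values at that time. Let $\xi_{(1)}>\xi_{(2)}$ be the two largest values of $\xi_j$. With probability tending to one they belong to non-real pairs. The variable $\sqrt\gamma(\xi_{(1)}-\xi_{(2)})$ converges in law to a positive limit. So does $w_{(1)}/a_*$, where $w_{(1)}$ is the weight of the rightmost pair.

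Let $U'_s$ be the contribution of all the other eigenvalues to $U_s$. Each bound in the proof of Lemma \ref{lem:reduce} is increasing in the weights $w_j$. Between times $t_1$ and $s$, these weights grow by a factor of at most $e^{2(s-t_1)h\xi_{(2)}}$. Hence, simultaneously for all $s\ge t_1$,
\[
|U_s'|^2\le O_P(a_*)\,e^{2(s-t_1)h\xi_{(2)}} .
\]
By (G3), the rightmost pair contributes a vector of squared norm $(2+o(1))w_{(1)}e^{2(s-t_1)h\xi_{(1)}}$. The ratio of the two tends to zero uniformly in $s\ge t$, because $(t-t_1)h/\sqrt\gamma\to\infty$. The same estimates hold after applying a shift. Since the coordinate $y$ of the rightmost eigenvalue converges in law to $|y_1|$, this proves (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:temp}}

Put $\varepsilon=T_c^2/2=\sqrt{\ell/(8N)}$. By Section 4, the real parts of any fixed number of rightmost eigenvalues are $1+(1+o_P(1))\varepsilon$. We bound $\bar\Lambda_N$ with quadratic Lyapunov functions built from
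\[
P_{\mu,L}=\int_0^{L/\varepsilon}e^{-2\mu\varepsilon t}\,e^{t(\J^T-I)}e^{t(\J-I)}\,dt .
\]

\subsection{The trace of the Lyapunov matrix}

\begin{lemma}\label{lem:trace}
Suppose that $\mu>0$ and $0<L<\infty$, or that $\mu>1$ and $L=\infty$. Then, in probability,
\[
\frac{2T_c}N\tr P_{\mu,L}\to\mathcal I(\mu,L):=\sqrt{\frac2\pi}\int_0^L\frac{e^{-2\mu s}}{\sqrt s}\,ds,\qquad\frac{T_c}N\|P_{\mu,L}\|\to0 .
\]
In particular, the first limit is $\mu^{-1/2}$ when $L=\infty$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:quad}
2T_c\,v^TP_{\mu,L}v=2T_c\int_0^{L/\varepsilon}e^{-2\mu\varepsilon t}|U_t|^2dt\longrightarrow\mathcal I(\mu,L)
\end{equation}
in probability. For finite $L$ this follows by integrating \eqref{eq:short}, since $L/\varepsilon=o(\sqrt N)$ and $\sum_k\phi(k)^2\sim(4\pi t)^{-1/2}$.

Let $L=\infty$ and $\mu>1$. Decrease $\epsilon_0$ if necessary, so that $m_{\lfloor t\rfloor}\le Ce^{\varepsilon t}$ for $t\le\epsilon_0\sqrt{N\ell}$. On $\Omega_1$, the times between $L'/\varepsilon$ and $\epsilon_0\sqrt{N\ell}$ then contribute at most $Ce^{-L'}$ in mean, for $L'\ge1$. For later times, (G1) and \eqref{eq:deep}--\eqref{eq:first} give, uniformly in $t$,
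\[
\E[|U_t|^2;\Omega_2]\le N^{-1/4+o(1)}e^{2(1+o(1))\varepsilon t}.
\]
Their contribution on $\Omega_2$ has mean at most $N^{o(1)}e^{-(\mu-1)\varepsilon\epsilon_0\sqrt{N\ell}}$, which tends to zero. Letting $L'$ and $M$ tend to infinity proves \eqref{eq:quad}.

Given $\J$, the expression $2T_cv^TP_{\mu,L}v-\mathcal I(\mu,L)$ is a polynomial of degree two in Gaussian variables. For such polynomials, smallness in probability implies smallness in $L^2$, by hypercontractivity and the Paley--Zygmund inequality. Its conditional mean and conditional variance therefore tend to zero in probability. These are $2T_cN^{-1}\tr P_{\mu,L}-\mathcal I(\mu,L)$ and $8T_c^2N^{-2}\|P_{\mu,L}\|_\HS^2$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:temp}]
Let $P$ be real, symmetric and positive semidefinite, and put $V=Z^TPZ$. By It\^o's formula, the drift of $V$ under \eqref{eq:sde} is
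\[
Z^T(\J^TP+P\J)Z-2\Lambda V+2T\tr P .
\]
Its quadratic variation has rate at most $8T\|P\|V$. If $P$ is positive definite, the drift of $\log V$ has zero mean under $\pi$. Hence
\begin{equation}\label{eq:lyap}
\int\frac{Z^T(\J^TP+P\J)Z+2T(\tr P-2\|P\|)}V\,d\pi\le2\bar\Lambda_N\le\int\frac{Z^T(\J^TP+P\J)Z+2T\tr P}V\,d\pi .
\end{equation}
For $P=P_{\mu,L}$ we have
\[
Z^T(\J^TP+P\J)Z\ge2(1+\mu\varepsilon)V-N,
\]
with equality when $L=\infty$ and the integral defining $P$ converges.

Let $\mu>\max(1,\vartheta^2)$ and $L=\infty$. By Lemma \ref{lem:trace}, $2T\tr P/N\to\vartheta/\sqrt\mu<1$. The upper bound in \eqref{eq:lyap} gives $\bar\Lambda_N\le1+\mu\varepsilon$ with probability tending to one.

Next let $0<\mu<\vartheta^2$, and choose a finite $L$ with $\vartheta\,\mathcal I(\mu,L)>1$. By Lemma \ref{lem:trace}, $2T(\tr P-2\|P\|)>N$ with probability tending to one. The lower bound in \eqref{eq:lyap} then gives $\bar\Lambda_N\ge1+\mu\varepsilon$.

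It remains to show that $\bar\Lambda_N\ge1+(1-o_P(1))\varepsilon$. Take $V=\sum_j|\hat l_j^TZ|^2$, summed over the two rightmost conjugate pairs, and let $\nu$ be the smaller of their real parts. The corresponding matrix $P$ has trace $4$ and satisfies $Z^T(\J^TP+P\J)Z\ge2\nu V$. By (G3), $\|P\|\le2$ with probability tending to one. On this event, for every $\rho>0$, the drift of $\log(V+\rho)$ is at least
\[
\frac{2(\nu-\Lambda)V+2T\tr P}{V+\rho}-\frac{4T\|P\|V}{(V+\rho)^2}\ge\frac{2(\nu-\Lambda)V}{V+\rho}.
\]
The law $\pi$ has a density, so $V>0$ almost everywhere. Integrating against $\pi$ and letting $\rho\downarrow0$ gives $\bar\Lambda_N\ge\nu=1+(1+o_P(1))\varepsilon$. The three bounds together prove the theorem.
\end{proof}

\end{document}
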